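# Byzantine-Tolerant Aggregation of Large Models at Nearly Fault-Free Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a trusted server can apply any robust aggregation rule while each client transfers only $O(L)$ bits, where $L$ is the model size. Without a server, the generic Byzantine-tolerant solution costs $\Omega(nL)$ bits for each of the $n$ clients. We show that, for large models, tolerating faults costs at most a logarithmic factor in bandwidth, whatever the rule. Our algorithms are synchronous, fail with probability at most $\varepsilon$, and tolerate $t<n/3$ adaptive corruptions by an unbounded adversary. With private channels, every deterministic fault-free algorithm with fixed message lengths can be made Byzantine-tolerant at $O(\log(n/\varepsilon))$ times its bandwidth, counting input and output, plus a term per round that is polynomial in $n$ and polylogarithmic otherwise. This holds regardless of the complexity of its local computations. For every coordinate-wise rule on $b$-bit coordinates, and for the Minimum Diameter median rule, we obtain bandwidth $O(L)+\mathrm{poly}(n,b,\log(L/\varepsilon))$ even without private channels. Finally, we prove lower bounds at maximal resilience for algorithms that make subexponentially many black-box calls to the rule. For these, the logarithmic factor is optimal when $2^{-n}\le\varepsilon\le 1/n$, and it grows to $\Omega(n)$ without private channels.

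**CCS Concepts:** • Theory of computation → Distributed algorithms; Communication complexity.

**Keywords:** federated learning, Byzantine failures, all-reduce, adaptive adversary, coordinate-wise median

## 1 Introduction

Each iteration of federated learning combines the updates of many clients into one vector. If the updates are averaged and nobody fails, no server is needed. Each client aggregates a $1/n$ fraction of the coordinates and distributes its part of the result. This pattern, called all-reduce, costs each client $O(L)$ bits.

A single Byzantine client breaks all-reduce, because it controls the coordinates assigned to it. Assigning each coordinate to a small committee does not help against an adaptive adversary, which simply corrupts one committee. Cambus, Melnyk, Milentijević and Schmid [6] instead use approximate agreement to reduce communication. They give two centralized median rules, Minimum Diameter (MD) and Hyperbox, and find that only the second converges when iterated among the clients. Even then, every client receives $n$ full vectors per iteration. This raises a general question: which centralized rules can be decentralized cheaply in the presence of Byzantine clients?

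We show that every rule that is cheap to decentralize without faults remains cheap with faults, provided the model is large. All results concern synchronous networks, randomized algorithms with error $\varepsilon$, and an adaptive, computationally unbounded adversary with $t<n/3$. The clients agree exactly on a value that a trusted server could have returned.

- **Arbitrary rules (Theorem 4.2).** With private channels, a deterministic fault-free algorithm with fixed message lengths and bandwidth $\Lambda$ yields a Byzantine-tolerant algorithm with bandwidth $O((\Lambda+L)\log(n/\varepsilon))$. There is an additive term per round, polynomial in $n$ and $\log((\Lambda+L)/\varepsilon)$. The original programs are used as black boxes.
- **Coordinate-wise and streaming rules (Theorem 4.5).** If the rule scans the coordinates a constant number of times, bandwidth $O(L)$ suffices even against a full-information adversary. The additive term is polynomial in $n$, the coordinate length, the memory of the scan, and $\log(L/\varepsilon)$. This covers both rules of [6].
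- **Lower bounds (Theorem 5.1).** At maximal resilience, algorithms that make subexponentially many black-box calls lose a factor $\Omega(\min\{n,\log(1/\varepsilon)\})$. Without private channels, they lose a factor $\Omega(n)$.

For the first result, we replicate each program on a few clients whose identities are secret. The replicas communicate through a switch that hides their locations at constant overhead. For the second result, each client proves that it processed its coordinates correctly.

Our bounds concern bandwidth. We do not optimize the additive terms or the number of rounds, and we do not keep the updates private.

## 2 Related work

El-Mhamdi et al. [14] connected decentralized Byzantine learning to approximate agreement, and Cambus et al. [6] studied the coordinate-wise median in this setting. As noted in [7], interactive consistency [23] decentralizes any rule, but every client then receives all inputs. Gorbunov et al. [20] reach all-reduce bandwidth for a particular clipping rule. They use cryptography and let clients recompute each other's gradients.

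The closest agreement results are on convex validity. Ghinea et al. [18] use $O(nL)$ bits in total for one long integer. Dufay et al. [13] use $O(nL\log n)$ bits for long inputs from finite convexity spaces of constant Helly number. For box validity without signatures, they tolerate $t<n/(3+\delta)$. Both protocols assume collision-resistant hashing. For box validity in high dimension, we remove the logarithm, the slack $\delta$ and the hashing, and we compute the exact median. On the other hand, their protocols are deterministic and have smaller additive terms.

Unconditionally secure multiparty computation [2] handles every rule, at a cost that depends on its circuit size. Damgård et al. [11] make the overhead over circuit size polylogarithmic for $t<(1/3-\delta)n$, which is already nearly optimal for rules with near-linear circuits. The crash-tolerant compiler of Censor-Hillel et al. [8] is also based on circuits. Chan et al. [9] preserve the communication of massively parallel algorithms, and add privacy, using cryptographic assumptions against a static adversary. We are not aware of an earlier transformation that is unconditional, tolerates adaptive Byzantine corruptions, and has overhead independent of local computation.

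We use several known ideas. Simulation by committees goes back to Bracha [5], and hiding committees from an adaptive adversary is central to the YOSO model [16, 17]. Our switch uses packed secret sharing [15], the mask generation of [12], dispute control [1] and homomorphic fingerprints [21]. The proofs in Section 4.3 are the data-parallel form [24] of the protocol of Goldwasser et al. [19], run on encoded data in the spirit of [4].

## 3 Preliminaries

### 3.1 Distributed aggregation

There are $n\ge4$ clients in a complete synchronous network with authenticated links. Client $i$ holds $x_i\in\{0,1\}^L$.

**Adversary.** An unbounded adversary corrupts up to $t<n/3$ clients. It may corrupt a client at any moment, and then learns that client's entire history. It chooses its messages for a round after seeing those sent to it. With *full information*, it sees everything except future coin flips. With *private channels*, it sees only the corrupted clients' histories and the lengths of all other messages.

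**Definition 3.1 (Computing a rule).** An *aggregation rule* is a map $F:(\{0,1\}^L)^n\to\{0,1\}^L$. An algorithm *computes $F$ with error $\varepsilon$* if the following holds for all inputs and adversaries with probability at least $1-\varepsilon$. There is a tuple $x'$ with $x'_i=x_i$ for every honest $i$, such that all honest clients output $F(x')$.

Any validity guarantee of the centralized rule therefore carries over.

**Definition 3.2 (Bandwidth).** In each round, every client sends a nonempty message to every client. The *load* of a round is the largest number of bits that an honest client sends or reads in it. The *bandwidth* of an algorithm is the worst-case sum of these loads.

A *fault-free algorithm* for $F$ is a deterministic algorithm that computes $F$ when nobody is corrupted. Its message lengths may depend only on the round, the sender and the receiver.

**Aggregation rules.** Suppose that each input has $d$ coordinates of $b$ bits, so $L=db$. We take $b$ large enough for the output precision as well. *Column $u$* consists of the $u$-th coordinates of all inputs. A rule is *coordinate-wise* if it applies one function to every column.

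**Definition 3.3 (Streaming rule).** A *$(p,w)$-streaming rule* scans the columns in order $p$ times, starting from a fixed $w$-bit state. A transition function $g$ maps the state and a column to a new state and a $b$-bit symbol. Between passes, an arbitrary map is applied to the state. The symbols of the last pass form the output.

Coordinate-wise rules, such as the median and the Hyperbox rule of [6], need one pass. The MD rule of [6] returns the coordinate-wise median of $n-t$ inputs of smallest diameter. It is $(2,O(n^2(b+\log d)))$-streaming: the first pass accumulates all squared distances, and the second computes medians over the chosen subset.

### 3.2 Building blocks

**Broadcast.** For $t<n/3$, a client can broadcast $m$ bits deterministically and without error, using $m\cdot\mathrm{poly}(n)$ bits and $\mathrm{poly}(n)$ rounds [3].

**Referee.** With private channels and $t<n/3$, the clients can emulate a trusted party that keeps a secret state and exchanges private messages with them [2, 10]. The emulation is perfectly secure against an adaptive adversary and always delivers its outputs. A step with circuit size $S$ costs $S\cdot\mathrm{poly}(n)$ bits. We call this party the *referee*, and give it only short messages. A deterministic referee without secrets is also available with full information: the clients broadcast their messages to it and each computes its answer.

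**Challenges.** Let $\mathbb F$ be the field with $2^\lambda$ elements, where $\lambda=n\lambda_0$. To draw a *challenge* from $\mathbb F$, every client broadcasts $\lambda_0$ random bits, and these strings are concatenated. A value fixed beforehand can occur only if some honest client draws its part of that value. This has probability at most $n2^{-\lambda_0}$.

Each challenge will have a set of *unlucky* values, determined before it is drawn. If these sets have total size at most $Z$, then some challenge is unlucky with probability at most $Zn2^{-\lambda_0}$. In our algorithms, $Z$ is $2^n$ times a polynomial in $\lambda$ and the problem parameters. We take $\lambda_0$ to be a sufficiently large multiple of $n+\log(1/\varepsilon)$ plus the logarithms of these parameters. Then the probability is at most $\varepsilon/3$, and $\mathbb F$ is large enough for all codes below.

Set $k=\lceil(n-2t)/2\rceil\ge n/6$. A *packet* is an element of $\mathbb F^k$. Fix distinct points $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_k\in\mathbb F$.

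## 4 Aggregation without a server: algorithms and analysis

### 4.1 Checking linear algorithms

The clients keep a public set of *disputes*, which are pairs containing a Byzantine client. They also remove clients that are *convicted* of being Byzantine. After $e$ convictions, there are $n'=n-e$ *active* clients, of which at most $t'=t-e$ are or will become Byzantine. Any client in dispute with more than $t'$ active clients is convicted. Note that
$$n'-2t'\ge n-2t\ge 2k-1. \tag{1}$$

A *linear algorithm* has a constant number of rounds. Each active client starts with a vector over $\mathbb F$, which includes its random symbols. Each message is a linear function of the sender's vector and the symbols it has received. The coefficients are known to the sender and the referee. Algorithm 1 runs $M$ copies with the same coefficients.

> **Algorithm 1** Checked run
>
> 1. Run the $M$ copies in parallel. Send messages between clients in dispute through a publicly chosen active relay that is in dispute with neither. Treat both hops as messages of the algorithm.
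> 2. Draw a challenge $\rho$. The *fingerprint* of a symbol with values $s_1,\dots,s_M$ in the $M$ copies is $\sum_m s_m\rho^m$.
> 3. Each client reports to the referee the fingerprints of its starting vector and of all symbols it received.
> 4. From the report of $i$, the referee computes the fingerprints of the messages that $i$ should have sent. It announces the first pair $(i,j)$ for which these contradict the report of $j$. This pair becomes a dispute, and the run is *rejected*. If there is no such pair, the run is *accepted*.

Missing or malformed messages are read as zeros. A copy is *legal* for a set $B$ if the messages leaving $B$ are those that $B$ would send by following the algorithm, for some starting vectors and given the messages entering $B$. In that case, by induction on the rounds, the clients outside $B$ see a correct execution.

**Lemma 4.1.** *Suppose that, per copy, each starting vector has $O(nN)$ symbols and each pair of clients exchanges $O(N)$ symbols.*

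1. *A checked run has bandwidth $O(nNM\lambda)+\mathrm{poly}(n,N,\lambda)$.*
2. *Every announced pair is a new dispute. Hence fewer than $n^2$ runs are ever rejected.*
3. *Except for at most $2^nM$ unlucky challenges, every copy of an accepted run is legal for the set of clients corrupted so far.*

*Proof.* Every disputed pair has at least $n'-2t'>n/3$ eligible relays. Assign the ordered pairs one by one to a least-used eligible relay. Each relay then serves at most $3n+1$ pairs. Steps 2–4 do not depend on $M$ in size, which proves (1).

By linearity, the reports of two honest clients never contradict each other. Moreover, no message travels directly between clients already in dispute. This proves (2).

For (3), fix a set $B$ containing the clients corrupted by the end of Step 1. The legal combinations of messages entering and leaving $B$ form a linear subspace. If some copy lies outside it, take a linear functional that vanishes on the subspace but not on that copy. Its value on the fingerprints is a nonzero polynomial in $\rho$ of degree at most $M$. Declare its roots unlucky, for each of the at most $2^n$ sets $B$.

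Now suppose that the run is accepted, and let $B$ be the set corrupted by then. The reported starting vectors of $B$ show that the fingerprints lie in the subspace. So either all copies are legal or $\rho$ is unlucky. □

### 4.2 Arbitrary rules

**Theorem 4.2.** *Let $F$ have a fault-free algorithm $\mathcal A$ with $R\ge1$ rounds and bandwidth $\Lambda$. With private channels and $t<n/3$, Algorithm 3 computes $F$ with error $\varepsilon$ and bandwidth*
$$O\big((\Lambda+L)\log(n/\varepsilon)\big)+R\cdot\mathrm{poly}\big(n,\log((\Lambda+L)/\varepsilon)\big).$$
*Each client runs $O(\log(n/\varepsilon))$ client programs of $\mathcal A$ as black boxes. Its remaining work is polynomial in $n$, $\Lambda+L$ and $\log(1/\varepsilon)$.*

We first construct the switch. Each client has $N$ outgoing slots, each holding a packet, and $N$ incoming slots. A *wiring*, known only to the referee, connects every incoming slot to at most one outgoing slot. One outgoing slot may feed several incoming slots. A slot that is unwired, or wired to a convicted client, is due to receive zero.

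Before each checked run, the referee picks an independent polynomial $q_{e,o}$ for every incoming slot $e$ and outgoing slot $o$ of active clients. It is uniform of degree less than $t'+k$, subject to one condition: its values at $\beta_1,\dots,\beta_k$ are all $1$ if $e$ is wired to $o$, and all $0$ otherwise. Client $j$ receives the coefficients $q_{e,o}(\alpha_j)$.

> **Algorithm 2** Switch (one copy)
>
> 1. The owner of each outgoing slot $o$ picks a uniform polynomial $f_o$ of degree less than $t'+k$ whose values at $\beta_1,\dots,\beta_k$ form the packet. It sends $f_o(\alpha_j)$ to each active $j$.
> 2. Each active client picks $2N$ uniform polynomials of degree less than $n'$ that vanish at $\beta_1,\dots,\beta_k$. It sends their values at $\alpha_j$ to each active $j$.
> 3. Client $j$ multiplies these $2n'N$ values by a fixed $n'N\times2n'N$ Vandermonde matrix. This gives one mask value $z_e(\alpha_j)$ for each incoming slot $e$.
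> 4. Client $j$ sends $z_e(\alpha_j)+\sum_o q_{e,o}(\alpha_j)f_o(\alpha_j)$ to the owner of $e$.
> 5. The owner interpolates a polynomial of degree less than $n'$ and outputs its values at $\beta_1,\dots,\beta_k$.

For fixed coefficients, this is a linear algorithm. By (1), each product $q_{e,o}f_o$ has degree at most $2(t'+k-1)<n'$. A correct execution therefore delivers the right packets. Since $k\ge n/6$, the leading term in Lemma 4.1 is proportional to the $NMk\lambda$ bits in a client's slots.

**Lemma 4.3.** *Let the adversary control a fixed set $B$ of at most $t$ clients from the start. The distribution of its view in a checked run of Algorithm 2 depends on the wiring and the honest packets only through the following data. For each incoming slot of $B$, this is the outgoing slot of $B$ to which it is wired or, if there is none, the packets it is due to receive.*

*Proof.* A relayed message has its sender or its receiver in $B$, so relaying reveals nothing further. We additionally give the adversary every $q_{e,o}$ for which both slots belong to $B$. The distribution of these polynomials is determined by the stated data.

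Before Step 4, the adversary sees at most $t'$ values of each other $q_{e,o}$ and of each polynomial picked by an honest client. These values are uniform and independent, because each polynomial has at least $t'+k$ coefficients and only $k$ prescribed values.

Consider a slot $e$ of $B$. In Step 4, an honest client $j$ sends $A_e(\alpha_j)+\delta_{e,j}$, where
$$A_e=z_e^{H}+\sum_{o\text{ honest}}q_{e,o}f_o .$$
Here $z_e^H$ is the honest clients' contribution to the mask. The term $\delta_{e,j}$ collects the contributions of the values that $B$ sent to $j$. The adversary can compute $\delta_{e,j}$, even if those values lie on no low-degree polynomial.

Honest clients supply at least $n'N$ polynomials in Step 2, and any $n'N$ columns of the Vandermonde matrix are linearly independent. Condition on the earlier view, all $q_{e,o}$ and all honest $f_o$. The polynomials $z_e^H$ are then independent, also across copies. Each is uniform of degree less than $n'$, subject to its zeros and its known values at the points of $B$.

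Thus $A_e$ is uniform of degree less than $n'$, subject to its values at the points of $B$ and at $\beta_1,\dots,\beta_k$. The adversary knows the former values. The latter form the packet due to $e$, or are zero if $e$ is wired to $B$.

Finally, only pairs meeting $B$ can be announced. Whether such a pair is contradictory depends only on $\rho$ and on the messages, coefficients and reports of $B$. □

We call the program of client $i$ in $\mathcal A$ *role $i$*. Set $\kappa=\lceil113\ln(3n/\varepsilon)\rceil$. We encode messages into $\kappa$ *fragments* with a Reed–Solomon code of dimension $\lceil\kappa/5\rceil$. This code corrects up to $2\kappa/5$ wrong fragments.

> **Algorithm 3** Hidden replicas
>
> 1. The referee picks independent uniform permutations $\pi_1,\dots,\pi_\kappa$ of $[n]$. It privately tells each client $v$ to run *replica $a$ of role $\pi_a(v)$*, for every $a\in[\kappa]$.
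> 2. Client $i$ puts $x_i$ into outgoing slots that are wired to all replicas of role $i$.
> 3. For each round of $\mathcal A$, replica $a$ of each role computes the role's messages. It sends fragment $a$ of each message to all replicas of the receiving role, which decode it.
> 4. The replicas of role $i$ send their output to client $i$ in the same way.

Each of the $R+2$ transfers uses $n^2$ accepted runs of the switch. A rejected run is discarded and repeated with fresh randomness.

Every client reserves $7\kappa n$ incoming and $7\kappa n$ outgoing slots for each of its replicas, and as many for itself. Thus $N=7\kappa(\kappa+1)n$. For a transfer of load $\ell$, let $M$ be the least positive integer for which the slot capacity $\Gamma=n^2Mk\lambda$ is at least $\ell/(\kappa n)$. In Steps 2 and 4, we use $\ell=L$.

A replica handles at most $\kappa n$ fragments in each direction, of total length at most $5\ell+\kappa n\lambda$. These fit into $7\kappa n$ slots, as does an input. Message lengths are fixed, so the wiring between replicas is public. The referee translates it into a wiring between clients using $\Pi=(\pi_1,\dots,\pi_\kappa)$.

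For the analysis, we *halt* the execution if an accepted run has a copy that is not legal for the corrupted set. This event is determined by the adversary's view.

**Lemma 4.4.** *In the execution with halting, the probability that some role has more than $2\kappa/5$ corrupted replicas is at most $\varepsilon/3$.*

*Proof.* Fix the inputs. First let the adversary control a fixed set $B$. Consider the joint distribution of its view and the program states of the replicas outside $B$, indexed by role and replica number. We claim that this distribution depends on $\Pi$ only through $\Pi|_B$.

We use induction over the runs. The data in Lemma 4.3 are determined by $\Pi|_B$, the honest inputs and the replica states. Hence so is the distribution of the next part of the view. A rejected run changes no replica state. In a legal accepted run, the packets in the outgoing slots of $B$ are determined by the values sent to honest clients, since $n'-t'\ge t'+k$. Each honest replica receives exactly what the public wiring between replicas prescribes. This does not depend on which client runs it, and the claim follows.

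Now take an adaptive adversary, which we may assume to be deterministic. Let $z$ be a possible view just before a corruption, and let $B$ be the set corrupted in $z$. An adversary that controls $B$ from the start can imitate it. It lets each member behave honestly until that member is corrupted, and it stops if a client outside $B$ is requested. The view $z$ has the same probability in both experiments. By the claim, $\Pr[z\mid\Pi]$ is the same for all $\Pi$ consistent with $z$.

So, conditioned on $z$, the permutations are independent and uniform outside $B$. In each permutation, the next corrupted client therefore has an independent uniform role among those not yet revealed. Add corruptions at the end until there are exactly $t$. The corrupted roles in the $\kappa$ permutations then form independent uniform $t$-subsets of $[n]$.

The number of corrupted replicas of a role is thus binomial with parameters $\kappa$ and $t/n<1/3$. Hoeffding's inequality and a union bound give probability at most $ne^{-2\kappa/225}\le\varepsilon/3$. □

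*Proof of Theorem 4.2.* The referee samples $\Pi$ by sorting random keys, with statistical error at most $\varepsilon/3$. By Lemma 4.1, halting requires an unlucky challenge. With Lemma 4.4, it follows that with probability at least $1-\varepsilon$ the execution does not halt and every role has at most $2\kappa/5$ corrupted replicas.

Assume this event. All honest replicas of role $i$ receive the same input $x_i'$, because they are wired to the same slots. If client $i$ is honest, then $x_i'=x_i$. By induction on the rounds, every message is decoded correctly, and every honest replica follows the execution of $\mathcal A$ on $x'$. Each honest client thus decodes $F(x')$.

The accepted runs of a transfer of load $\ell$ have bandwidth
$$O(N\Gamma)+\mathrm{poly}(n,\kappa,\lambda)=O(\kappa\ell)+\mathrm{poly}(n,\kappa,\lambda).$$
The loads sum to $\Lambda+2L$. There are fewer than $n^2$ rejected runs, which together obey the bound for the largest transfer. All work outside the $\kappa$ replicas consists of coding, linear algebra, broadcast and emulating the referee. □

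### 4.3 Coordinate-wise and streaming rules

For streaming rules, we remove both the logarithmic factor and the private channels.

**Theorem 4.5.** *Let $t<n/3$. Against a full-information adversary, Algorithm 4 computes any $(p,w)$-streaming rule with error $\varepsilon$ and bandwidth*
$$O(pL)+p\cdot\mathrm{poly}\big(n,b,w,\log(pd/\varepsilon)\big).$$
*Local computation may be exponential. If $g$ is given by a circuit of size $S$, it can instead be made polynomial, apart from the maps between passes, by letting the additive term also depend polynomially on $S$.*

**Storage.** To *store* a packet, its owner regards it as a polynomial of degree less than $k$ and sends the *share* at $\alpha_j$ to each active $j$. This linear algorithm has public coefficients, so its referee needs no secrets. We repeat checked runs until one is accepted. Convicted clients store zero.

Unless a challenge is unlucky, the honest clients then hold shares of a single packet, which is the intended packet if the owner is honest. By (1), anyone can *read* it later by collecting shares and correcting $t'$ errors. The bitwise XOR of stored packets can be read in the same way, since each client can XOR its shares.

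**Layout.** A *track* consists of $c$ consecutive columns. We take $c$ to be a multiple of $k\lambda$ that exceeds the cost of broadcasting $w$ bits, with $c=\mathrm{poly}(n,w,\lambda)$. A *block* consists of $2^\mu$ tracks, where $\mu\ge0$ is least with $n^22^\mu c\ge d$. We pad the input to $n^2$ blocks with dummy columns, which the scan skips. The padded input length is $L'\le2L+n^2cb$. Each pass is divided into $n$ *stages* of $n$ blocks.

> **Algorithm 4** Verified all-reduce
>
> 1. All clients store their inputs, one block per checked run.
> 2. For each stage of each pass:
>    - (a) Assign each block to an active *worker*, with at most two blocks per worker. The workers read their blocks in parallel.
>    - (b) In order, each worker scans its block and broadcasts the state at the end of every track.
>    - (c) The workers store their output symbols in parallel.
>    - (d) Each worker proves that its block was processed correctly, as described below, and is convicted if the proof fails.
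>    - (e) If anyone was convicted during the stage, repeat it.
> 3. Every client reads the output of the last pass.

The state between passes is public, so every client applies the map between passes itself. The algorithm stops if more than $t$ clients are convicted.

**Proving a block.** Index the tracks by $u\in\{0,1\}^\mu$. Let $Z^0_u$ be the bit vector containing the track's initial state, final state, number of genuine columns, stored inputs and stored outputs. Let $G$ be the Boolean function that vanishes exactly on the vectors describing a correct scan of a track.

Write $G=Q_D\circ\dots\circ Q_1$, where the $Q_j$ are polynomial maps over $\mathbb F_2$ of degree at most $\Delta$. In general, take $D=1$ and the multilinear polynomial of $G$. If $g$ is given by a circuit, take the layers of a circuit for $G$, with $\Delta=2$. In both cases, $D$, $\Delta$ and the dimensions of the maps are polynomial in $n,b,w,c$ and, where applicable, $S$. Define
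$$Z_u^j=Q_j(Z_u^{j-1}),\qquad \widetilde Z^j(z)=\sum_u \mathrm{eq}(z,u)Z_u^j,$$
where $\mathrm{eq}(z,u)=\prod_i\big(z_iu_i+(1-z_i)(1-u_i)\big)$ for $z\in\mathbb F^\mu$.

The clients draw $z$ using $\mu$ challenges and start with the claim $\widetilde Z^D(z)=0$. A claim about $\widetilde Z^j(z)$ is a claim about
$$\sum_{u\in\{0,1\}^\mu}P(u),\qquad P(u)=\mathrm{eq}(z,u)\,Q_j\big(\widetilde Z^{j-1}(u)\big).$$
They check it by sum-check [22]. The worker broadcasts the vector of univariate polynomials, of degree at most $\Delta+1$, obtained by summing over all but the first free variable. The clients check that its values at $0$ and $1$ add up to the claim. A challenge then fixes this variable, and the value at the challenge becomes the new claim.

After $\mu$ steps, the claim concerns $P(z')$ at a single point $z'$. The worker broadcasts a value for $\widetilde Z^{j-1}(z')$, and the clients check that it yields the claimed $P(z')$. They continue with this value as the claim for $j-1$.

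The last claim concerns $\widetilde Z^0$ at a known point, and the clients evaluate it themselves. The entries for states and column counts are public. For the stored entries, expand the coefficients $\mathrm{eq}(\cdot,u)$ in a basis of $\mathbb F$ over $\mathbb F_2$. The required value is then determined by $\lambda$ XORs of stored tracks. The clients broadcast their shares of these XORs and decode them.

*Proof of Theorem 4.5.* Suppose that some track of a block is wrong. Then $\widetilde Z^D$ is a nonzero multilinear polynomial. As its variables are fixed one by one, at most one value of each makes the remaining polynomial zero. Declare these values unlucky. If they are avoided, the first claim is false.

In a sum-check step with a false claim, a worker that passes the check has broadcast a wrong polynomial. It agrees with the correct one on at most $\Delta+1$ points, which we also declare unlucky. On all other points, the next claim is false. A false claim about $P(z')$ forces a false claim about $\widetilde Z^{j-1}(z')$.

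Assume now that no challenge is unlucky, including those used for storage. Then the last claim for a wrong block is false, and its worker is convicted. An honest worker always passes, even if its initial state came from a cheating predecessor. So at most $t$ stages are repeated, and each completed stage continues the correct scan of the stored inputs $x'$. All honest clients output $F(x')$.

It remains to bound the bandwidth. Steps 1 and 3 cost $O(L')$, plus polynomial terms. Reading the blocks of a stage costs $O(L'/n)$, both for the workers and for the clients sending shares. By the choice of $c$, broadcasting the states also costs $O(L'/n)$. A storage run costs $O(L'/n^2)$ plus a polynomial term, and fewer than $n^2$ such runs are rejected. The proofs depend on $d$ only through $\mu$ and $\lambda$, and have polynomial cost. Summing over at most $pn+t$ stages gives the stated bound.

In the circuit case, the worker evaluates polynomially many explicit sums of $2^\mu$ terms, which takes polynomial time. □

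**Corollary 4.6.** *For $t<n/3$ and a full-information adversary, every coordinate-wise rule and the MD rule can be computed with error $\varepsilon$ and bandwidth $O(L)+\mathrm{poly}(n,b,\log(d/\varepsilon))$.*

Both rules of [6] thus yield exact agreement with box validity at all-reduce bandwidth, with probability $1-\varepsilon$. The leading term is optimal for the median. If $n-1$ clients hold the same random vector, the remaining client has to learn it, which takes $\Omega(L)$ bits.

Taking $b=1$ and the majority rule solves $d$ instances of binary Byzantine agreement, each with its own validity condition. For $d\ge\mathrm{poly}(n,\log(1/\varepsilon))$, the cost is $O(1)$ bits per client and instance.

## 5 Lower bounds

**Are the logarithm and the private channels necessary?** For black-box algorithms, they are. Such an algorithm has oracle access to a function $g:(\{0,1\}^b)^n\to\{0,1\}^b$. For every $g$, it must compute the corresponding coordinate-wise rule.

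**Theorem 5.1.** *Let $t=\lfloor(n-1)/3\rfloor$, $b\ge8$, $d\ge n$ and $0<\varepsilon<1/4$. Consider a black-box algorithm with error $\varepsilon$ and bandwidth $\Lambda$, in which each honest client makes at most $2^{nb/4}/d$ oracle calls. With private channels,*
$$\Lambda\ge\frac{L}{32}\left(\min\left\{\frac t2,\ \log_{12}\frac1{4\varepsilon}\right\}-4\right).$$
*Against a full-information adversary, $\Lambda\ge L(t-4)/32$.*

*Proof.* Run the algorithm without faults, on uniform inputs and with the oracle $g_0\equiv0$. A client *hits* a column if one of its queries agrees with that column in at least $n-t$ entries.

Fix a client's input and coins. Its queries are determined by the messages it receives, for which there are at most $4^\Lambda$ possibilities. A fixed list of queries hits different columns independently. It hits each with probability at most
$$\frac{2^{nb/4}}{d}\cdot2^n\cdot2^{-(n-t-1)b}\le\frac{2^{-nb/8}}{d},$$
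where we used $n-t-1\ge n/2$ and $b\ge8$. The client therefore hits at least $m$ columns with probability at most $4^\Lambda2^{-mnb/8}$. In expectation, it hits at most $16\Lambda/(nb)+2$ columns.

Let $U$ be a uniform column index, and let $W$ be the set of clients that hit column $U$. Then $\mathbb E|W|\le16\Lambda/L+2$. Put $q=32\Lambda/L+4$. With probability at least $1/2-\varepsilon>1/4$, we have $|W|\le q$ and all clients output zero.

Now let $g_1$ equal $1$ on the words that agree with column $U$ in at least $n-t$ entries, and $0$ elsewhere. With this oracle, the correct output in coordinate $U$ is $1$, whatever the Byzantine inputs are. Let the corrupted clients follow the algorithm but answer their own queries with $g_0$. If all of $W$ is corrupted, the honest clients see the same execution as before, and on the event above they err.

With private channels, corrupt a uniform set of $t$ clients. If $q\le t/2$, it contains a given set of size at most $q$ with probability at least $(t/2n)^q\ge12^{-q}$. Averaging over the inputs and $U$ gives $\varepsilon\ge12^{-q}/4$. This proves the first bound.

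With full information, corrupt each client just before it first hits column $U$. If $q\le t$, the error exceeds $1/4$. Hence $q>t$, which proves the second bound. □

Applying Theorem 4.2 to all-reduce gives a black-box algorithm whose bandwidth has leading term $O(L\log(n/\varepsilon))$. This matches Theorem 5.1 for large $n$ and $2^{-n}\le\varepsilon\le1/n$. Theorem 4.5 escapes the lower bound because it uses a polynomial representation of the rule.

**What remains open?** We do not know whether a transformation that is not black-box can achieve constant overhead for all rules. We also do not know whether every coordinate-wise rule can be computed with bandwidth $O(L)$ without error.
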